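# A Short Proof of Polynomial-Time Generation of Random Points in Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof that a convex body in $\mathbb R^n$, lying between the balls of radii $1$ and $R$ about the origin, can be sampled to within variation distance $\varepsilon$ using an expected $O(n^3R^2\log(nR/\varepsilon))$ exact evaluations of its gauge function. The main step is the observation that a Metropolis move cannot improve an optimal coupling. No isoperimetric or functional inequality is assumed. For polynomially bounded $R$, the same observation also recovers the mixing time of the particular walk of Bubley, Dyer and Jerrum, and allows that walk steps of constant length.

## 1 Introduction

Dyer, Frieze and Kannan [8] showed that a random walk produces an almost uniform point of a convex body in polynomial time. Their proof and its successors, such as [11, 17], bound the conductance of the walk through an isoperimetric inequality.

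Bubley, Dyer and Jerrum [5] found a proof by coupling. Suppose $B\subseteq K\subseteq RB$, where $B$ is the unit ball and $R=O(n)$. They show that a certain Metropolis walk mixes in $O(n^5R^4\log n\,\log(1/\varepsilon))$ steps. This is $O^*(n^9)$, where $O^*$ suppresses logarithms, and simulating the steps in batches reduces it to $O^*(n^{6.5})$. Much of their work goes into the errors that arise when one walk accepts a move and the other rejects it.

Here we apply a single Metropolis move to a coupling that is already optimal. The move occurs only in the proof, so its length can tend to zero, and the errors vanish in the limit. This gives a brief proof of the known contraction property of the *proximal sampler* of Lee, Shen and Tian [15]. For a suitable target density, the sampling theorem follows at once. The expected cost is $O(n^3R^2\log(nR/\varepsilon))$ for every $R$ (Theorem 1), which is $O^*(n^5)$ when $R=O(n)$.

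As in [5], we work with exact real arithmetic and make no effort to optimise constants. We count evaluations of the gauge function of $K$, including those spent on rejected trials. Throughout, $n\ge2$ and $0<\varepsilon\le\frac12$.

Section 2 sets up the walk and proves the coupling lemma, and section 3 completes the proof of the sampling theorem. Section 4 is not needed for that theorem. It applies the lemma to the walk of [5] itself. Section 5 compares the argument with earlier ones.

## 2 Background and preliminaries

### 2.1 Convex bodies and gauge functions

Let $K$ be a convex body with $B\subseteq K\subseteq RB$. Its gauge $f_K(x)=\inf\{t>0:x\in tK\}$ is convex and subadditive, and $\|x\|/R\le f_K(x)\le\|x\|$. In particular it is $1$-Lipschitz.

A *test function* is a Borel function with values in $[0,1]$. We write $\mu g=\int g\,d\mu$, so that $\mathrm{d_{TV}}(\mu,\nu)$ is the supremum of $|\mu g-\nu g|$ over test functions. For a Markov kernel $P$, the law after $t$ steps from $x$ is $P^t_x$, and $P^tg(x)=P^t_xg$. The letter $U$ denotes a standard Normal vector in $\mathbb R^n$.

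We use three textbook facts.

* A finite convex function is differentiable almost everywhere [20, Theorem 25.5], and $(\nabla f(x)-\nabla f(y))\cdot(x-y)\ge0$ wherever the gradients exist.
* Among the couplings $(X,Y)$ of two laws with finite second moments, one minimises $\mathbf E\|X-Y\|^2$. This follows from weak compactness [21, Theorem 4.1].
* Let $X$ have density proportional to $e^{-V}$, where $V$ is a Lipschitz function plus a positive definite quadratic. Let $w$ be a smooth vector field which, with its divergence, grows at most exponentially. Integration by parts gives

$$\mathbf E\,[w(X)\cdot\nabla V(X)]=\mathbf E\operatorname{div}w(X).\tag{1}$$

### 2.2 Sampling equivalence

We replace the boundary of the body by a gauge penalty, an idea from [3, 17]. We also include a wide Gaussian factor, which is removed by rejection as in [7]. Put

$$\rho=4nR,\qquad f(x)=\max\{0,f_K(x)-2n\},\qquad \pi(dx)\propto e^{-f(x)-\|x\|^2/2\rho^2}\,dx.$$

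Given a point $X$, discard it if $X\notin2nK$. Otherwise keep it with probability $\exp(\|X\|^2/2\rho^2-\frac12)$, which is at most $1$.

**Lemma 1** *If the law of $X$ is within variation distance $\varepsilon/10$ of $\pi$, then $X$ is kept with probability at least $\frac15$. Given that it is kept, the law of $X/2n$ is within $\varepsilon$ of the uniform law on $K$.*

**Proof:** For $s\ge0$ we have $\{f\le s\}=(2n+s)K$. Also $(1+s/2n)^n\le e^{s/2}$, so

$$\int e^{-f}=\int_0^\infty e^{-s}\operatorname{Vol}((2n+s)K)\,ds\le2\operatorname{Vol}(2nK).$$

Thus a point with law exactly $\pi$ is kept with probability $p\ge e^{-1/2}/2>0.3$, and is then uniform on $2nK$. Replacing it by $X$ changes the probability of any event by at most $\varepsilon/10$. It therefore changes the conditional probabilities by at most $2(\varepsilon/10)/p<\varepsilon$. □

Since $x\cdot\nabla f(x)\ge f(x)-f(0)\ge0$, taking $w(x)=x$ in (1) gives

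$$\mathbf E\|Y\|^2\le n\rho^2\qquad(Y\sim\pi).\tag{2}$$

### 2.3 The random walk

Let $\sigma^2=1/(n+1)$ and $\theta=1-\sigma^2/\rho^2$. Define a kernel $Q$ by

$$Q_y(dx)\propto e^{-V_y(x)}dx,\qquad V_y(x)=f(x)+\|x-y\|^2/2\sigma^2.\tag{3}$$

One step of our walk $P$ goes from $x$ to $y=\theta x+\sigma\sqrt\theta\,U$, and from there to a point drawn from $Q_y$. Up to a rescaling of $y$, this is the proximal sampler [15] for $\pi$.

**Lemma 2** *The law $\pi$ is stationary for $P$. From any point, a step can be performed exactly with at most $1+e^2$ evaluations of $f_K$ in expectation.*

**Proof:** If $x$ has law $\pi$, then $(x,y)$ has density proportional to

$$\exp\Big(-f(x)-\frac{\|x\|^2-2x\cdot y+\|y\|^2/\theta}{2\sigma^2}\Big).$$

So $Q_y$ is the conditional law of $x$ given $y$, and redrawing $x$ from it preserves $\pi$.

To draw from $Q_y$, generate independent vectors $\xi=U/\sqrt n$ until $y+\xi$ is accepted, with acceptance probability

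$$\exp\big(f(y)-f(y+\xi)-\tfrac12(1+\|\xi\|^2)\big).$$

Since $|f(y)-f(y+\xi)|\le\|\xi\|\le\frac12(1+\|\xi\|^2)$, the exponent lies between $-1-\|\xi\|^2$ and $0$. As $\mathbf E\|\xi\|^2=1$, Jensen's inequality shows that a trial succeeds with probability at least $e^{-2}$. The accepted $\xi$ has density proportional to $\exp(-f(y+\xi)-(n+1)\|\xi\|^2/2)$, as required. □

### 2.4 Coupling

The following lemma is the heart of the proof.

**Lemma 3** *Define $Q$ by (3), for any convex Lipschitz $f$ and any $\sigma>0$. For all $a,b\in\mathbb R^n$ there is a coupling $(X,Y)$ of $Q_a$ and $Q_b$ with*

$$\mathbf E\|X-Y\|^2\le\|a-b\|^2.$$

**Proof:** Choose a coupling that minimises $\mathbf E\|D\|^2$, where $D=X-Y$. Let $0<\delta\le1$, and choose $u$ independently and uniformly from the $2n$ vectors $\pm e_i$. Offer the move $\delta u$ to both points. Let $X$ reject it with the Metropolis probability

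$$\big(1-e^{V_a(X)-V_a(X+\delta u)}\big)^+,$$

and let $Y$ do likewise with $V_b$. Write $I,J$ for the indicators of rejection.

The flow from $x$ to $x+\delta u$ is proportional to $\min\{e^{-V_a(x)},e^{-V_a(x+\delta u)}\}$, and so equals the reverse flow. Hence the move preserves $Q_a$, and similarly $Q_b$. The new pair is thus another coupling, with difference $D-\delta(I-J)u$. Expanding the square and using minimality,

$$\frac2\delta\,\mathbf E\big[(I-J)\,u\cdot D\big]\le\mathbf E(I+J).\tag{4}$$

As $\delta\to0$, the quantity $\delta^{-1}\mathbf E(I\mid X,Y,u)$ tends almost surely to $(u\cdot\nabla V_a(X))^+$. It is bounded by a constant times $1+\|X\|$, uniformly in $\delta$. The same holds for $J$, with $V_b$ and $Y$. So the right side of (4) tends to zero, and dominated convergence applies on the left. For any vector $v$, the average of $(u\cdot v)^+u$ over $u$ is $v/2n$. Therefore

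$$\mathbf E\big[(\nabla V_a(X)-\nabla V_b(Y))\cdot D\big]\le0.\tag{5}$$

Now $\nabla V_a(X)-\nabla V_b(Y)=\nabla f(X)-\nabla f(Y)+(D-(a-b))/\sigma^2$. By convexity, the terms in $f$ contribute a nonnegative amount to (5). Hence

$$\mathbf E\|D\|^2\le(a-b)\cdot\mathbf ED\le\|a-b\|\,(\mathbf E\|D\|^2)^{1/2}.\qquad\square$$

## 3 Analysis of the random walk

### 3.1 Bringing the walks together

For bounded $g$ we have

$$Pg(x)=\mathbf E\,(Qg)(\theta x+\sigma\sqrt\theta\,U).\tag{6}$$

If $g$ is $L$-Lipschitz, then so is $Qg$, by Lemma 3. Hence $Pg$ is $\theta L$-Lipschitz.

If $g$ is merely a test function, then so is $Qg$. Two Normal laws with covariance $s^2$ times the identity, and with means $d$ apart, have variation distance $\mathbf P(|U_1|\le d/2s)\le d/s$. So (6) shows that $Pg$ is $(1/\sigma)$-Lipschitz. (This is the "one-shot coupling" of [19].)

Consequently $P^{t+1}g$ is $(\theta^t/\sigma)$-Lipschitz for every test function $g$. By stationarity, $\pi g=\mathbf E\,P^{t+1}g(Y)$ for $Y\sim\pi$. With (2), this gives

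$$\mathrm{d_{TV}}(P^{t+1}_0,\pi)\le\frac{\theta^t}{\sigma}\,\mathbf E\|Y\|\le(n+1)\rho\,\exp\Big(-\frac t{(n+1)\rho^2}\Big).\tag{7}$$

### 3.2 The sampling theorem

**Theorem 1** *Given $R$ and the gauge of a convex body $K$ with $B\subseteq K\subseteq RB$, one can generate a point of $K$ whose law is within variation distance $\varepsilon$ of uniform, using an expected $O(n^3R^2\log(nR/\varepsilon))$ steps and gauge evaluations.*

**Proof:** Let $t=\lceil(n+1)\rho^2\ln(10(n+1)\rho/\varepsilon)\rceil$, and run the walk for $t+1$ steps from the origin. By (7), the endpoint $X$ satisfies the hypothesis of Lemma 1. Repeat independently until an endpoint is kept, and output $X/2n$. The expected number of runs is at most five, and by Lemma 2 each has expected cost $O(t)$. □

## 4 Improvements for the Metropolis walk

We now treat the walk of [5]. The idea is that, apart from very rare long steps, its accepted moves follow a kernel of the form (3). We keep $\rho=4nR$, but redefine $f,\pi,\sigma,P$ and $Q$.

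### 4.1 The walk and its accepted moves

Let $f$ be convex and $\lambda$-Lipschitz, with $f(0)=0$ and $f(x)\ge\|x\|/R$, where $\lambda,R\ge1$. Let $\pi\propto e^{-f}$. Given a step size $r=\sigma\sqrt n$ and a constant $c$, the walk $P$ proposes $x'=x+\sigma U$. It accepts with probability

$$\exp\tfrac12\big(f(x)-f(x')-\lambda\max\{cr,\|x'-x\|\}\big),\tag{8}$$

and otherwise stays at $x$. By detailed balance, $\pi$ is stationary. Put

$$T=\lceil(160\rho/\sigma)^2\rceil,\qquad\tau=1640\,T=O(n^3R^2/r^2),\qquad\zeta=2^{n/2}e^{-c^2n/4}.$$

Throughout this section we assume

$$c\ge2,\qquad\lambda cr\le\tfrac12,\qquad\tau\zeta\le\tfrac1{20}.\tag{9}$$

The last condition makes a trial step longer than $cr$ unlikely during $\tau$ steps, which [5] also requires. If $R$ and $1/r$ are bounded by a fixed polynomial in $n$ and $c$, it holds for all $n\ge2$ once $c$ is a large enough constant.

Replace the maximum in (8) by $cr$, and let $m(x)$ be the expectation of the resulting expression. Jensen's inequality gives $m(x)\ge e^{-\lambda(c+1)r/2}\ge\frac12$. A subgradient $v$ at $x$ satisfies $\|v\|\le\lambda$ and $f(x)-f(x')\le-\sigma v\cdot U$, so $m(x)\le e^{\lambda^2\sigma^2/8-\lambda cr/2}\le1$. The replacement therefore defines a Markov kernel

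$$\tilde P_x=m(x)Q_x+(1-m(x))\delta_x,$$

where $Q$ is the kernel (3) for the function $f/2$.

We recover $P_x$ from $\tilde P_x$ by returning some mass to $x$. This mass is at most

$$\mathbf E\big[e^{\lambda\sigma(\|U\|-c\sqrt n)/2};\ \|U\|>c\sqrt n\big]\le\mathbf E\,e^{(\|U\|^2-c^2n)/4}=\zeta.\tag{10}$$

The measure $\pi(dx)\,m(x)Q_x(dx')$ has density proportional to

$$e^{-f(x)/2}\,e^{-\|x-x'\|^2/2\sigma^2}\,e^{-f(x')/2}.$$

This is symmetric, so $Q$ has stationary law $\nu\propto m\pi$, and $d\nu/d\pi\le2$. It is also positive semidefinite, because a Gaussian has positive Fourier transform. Thus $\tilde P$ is self-adjoint on $L^2(\pi)$, with spectrum in $[0,1]$.

### 4.2 Boundedness of the walk

Let $\Psi(x)=\cosh(\|x\|/\rho)$.

**Lemma 4** *We have $P^\tau\Psi\le\frac12\Psi+5$, $\ \pi\Psi\le5$ and $\nu\Psi\le2$.*

**Proof:** The function $\Psi$ is smooth and convex, and $\Delta\Psi\le n\Psi/\rho^2$. Since $x\cdot\nabla f(x)\ge\|x\|/R$ and $\sinh s\ge\cosh s-1$ for $s\ge0$, we have $\nabla f\cdot\nabla\Psi\ge4n(\Psi-1)/\rho^2$. For $X\sim Q_x$, convexity and (1) give

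$$Q\Psi(x)-\Psi(x)\le\mathbf E[\nabla\Psi(X)\cdot(X-x)]=\sigma^2\,\mathbf E\big[(\Delta\Psi-\tfrac12\nabla f\cdot\nabla\Psi)(X)\big]\le\frac{r^2}{\rho^2}\big(2-Q\Psi(x)\big).$$

Thus $Q\Psi\le(1-\beta)\Psi+2\beta$, where $\beta=r^2/(r^2+\rho^2)\ge\sigma^2/\rho^2$. In particular $\tau\beta\ge2$, and so $\zeta\le\beta/10$ by (9). Using $\frac12\le m\le1$ and (10),

$$P\Psi\le(1-\tfrac12\beta+\zeta)\Psi+2\beta\le(1-\tfrac25\beta)\Psi+2\beta.$$

Iterating proves the first claim. Both $\pi\Psi$ and $\nu\Psi$ are finite, because $f(x)\ge\|x\|/R$. Integrating the bounds on $P\Psi$ and $Q\Psi$ against $\pi$ and $\nu$ respectively proves the others. □

### 4.3 Making the walks meet

We first show that the accepted moves forget their starting point. The proof is a discrete form of a standard semigroup argument [4], combined with the easy direction of Kuwada's duality [14]. See [2] for related results.

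**Lemma 5** *For every test function $g$, the function $Q^Tg$ is Lipschitz with constant $1/(\sigma\sqrt T)$.*

**Proof:** Let $X\sim Q_x$. For bounded or linear $h$, the function $Qh$ is smooth, and differentiating (3) gives $\sigma^2\nabla Qh(x)=\operatorname{Cov}(h(X),X)$. If $h(z)=u\cdot z$ with $\|u\|=1$, then $Qh$ is $1$-Lipschitz by Lemma 3, so $\operatorname{Var}(u\cdot X)\le\sigma^2$. For bounded $h$, the Cauchy–Schwarz inequality now gives

$$\sigma^2\|\nabla Qh\|^2\le Q(h^2)-(Qh)^2.\tag{11}$$

Next suppose $h$ has a bounded continuous gradient. With $(X,Y)$ the coupling of $Q_x$ and $Q_y$ from Lemma 3,

$$|Qh(x)-Qh(y)|^2\le\|x-y\|^2\;\mathbf E\int_0^1\|\nabla h(X+s(Y-X))\|^2\,ds.$$

As $y\to x$, we have $Y-X\to0$ in probability, and hence

$$\|\nabla Qh\|^2\le Q(\|\nabla h\|^2).\tag{12}$$

Write $g_k=Q^kg$. For $1\le k\le T$, applying (12) $T-k$ times and then (11) gives

$$\sigma^2\|\nabla g_T\|^2\le Q^{T-k+1}(g_{k-1}^2)-Q^{T-k}(g_k^2).$$

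The sum of the right sides over $k$ telescopes to at most $1$. □

We next pass from a fixed number of moves to a fixed number of steps. That reversibility permits such a passage goes back to Aldous [1]; see also [18].

**Lemma 6** *If $\|x\|,\|y\|\le6\rho$, then $\mathrm{d_{TV}}(P^\tau_x,P^\tau_y)\le\frac12$.*

**Proof:** Let $X_j$ be the walk $\tilde P$ started at $x$, and let $S$ be the time of its $T$th move. Put $N=40T$, so that $\tau=41N$. Since $\mathbf ES\le2T$, we have $\mathbf P(S>N)\le\frac1{20}$. The point $X_S$ has law $Q^T_x$. Lemma 4 gives $\int\|z\|\,d\nu(z)\le2\rho$, so by Lemma 5,

$$\mathrm{d_{TV}}(Q^T_x,\nu)\le8\rho/(\sigma\sqrt T)\le\tfrac1{20}.\tag{13}$$

Fix a test function $g$. Put $h_j=\tilde P^{\tau-j}g$ and $H=\sum_{j=0}^{N-1}|h_{j+1}-h_j|$. Since $s^{k-1}(1-s)\le1/k$ on $[0,1]$, the spectral theorem bounds the $L^2(\pi)$ norm of each summand by $1/(\tau-N)$. Hence $\nu H\le2N/(\tau-N)=\frac1{20}$.

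The sequence $h_j(X_j)$ is a bounded martingale, and $|h_j-h_0|\le\min\{1,H\}$ for $j\le N$. Stopping at $\min\{S,N\}$ gives

$$|\tilde P^\tau g(x)-\mathbf Eh_0(X_S)|\le\mathbf P(S>N)+\mathbf E\min\{1,H(X_S)\}.$$

Applying (13) to both expectations yields $|\tilde P^\tau g(x)-\nu h_0|\le\frac4{20}$. By (10), replacing $\tilde P^\tau g(x)$ by $P^\tau g(x)$ costs at most $\tau\zeta\le\frac1{20}$. So $P^\tau g(x)$ lies within $\frac14$ of $\nu h_0$, and the same is true of $P^\tau g(y)$. □

We combine Lemmas 4 and 6 by the weighting argument of Hairer and Mattingly [10].

**Theorem 2** *Let $f$ and $P$ be as in section 4.1, and assume (9). Then, for every $x\in\mathbb R^n$ and every integer $k\ge0$,*

$$\mathrm{d_{TV}}(P^{k\tau}_x,\pi)\le2\,(3/4)^k\cosh(\|x\|/\rho).$$

**Proof:** Write $s=s(x,y)=\Psi(x)+\Psi(y)$. Suppose a test function satisfies $|g(x)-g(y)|\le C(40+s)$ for all $x,y$. A maximal coupling of $P^\tau_x$ and $P^\tau_y$, together with Lemma 4, gives

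$$|P^\tau g(x)-P^\tau g(y)|\le C\big(40\,\mathrm{d_{TV}}(P^\tau_x,P^\tau_y)+\tfrac12s+10\big)\le\tfrac34C(40+s).$$

The last inequality follows from Lemma 6 if $x,y\in6\rho B$, and from $s>\cosh6>80$ otherwise. Every test function satisfies the supposition with $C=\frac1{40}$. Iterate $k$ times, and integrate over $y$ using $\pi\Psi\le5$. □

### 4.4 Choosing the step size

In [5], $R=O(n)$, the constant $c$ is large, and

$$f(x)=\max\{f_K(x),2(\|x\|-cnR)\},\qquad\lambda=2,\qquad r=1/(20.1c^2\lambda^2nR).$$

The walk starts in $2cnRB$. These choices satisfy our hypotheses, and Theorem 2 gives mixing time $O(n^5R^4\log(1/\varepsilon))$. This is the bound of [5] for the same walk, without its factor $\log n$.

The authors of [5] close by asking for an argument that allows larger $r$. For polynomially bounded $R$ and a large constant $c$, we may take $r=1/(2\lambda c)$. The mixing time becomes $O(n^3R^2\log(1/\varepsilon))$, which is smaller than their batched bound, so no batching is needed.

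We may also take $f=f_K$ and $\lambda=1$, starting at the origin. If $X\sim\pi$ and $Z$ is an independent exponential variable of mean $1$, then $(X,f_K(X)+Z)$ has density proportional to $e^{-t}$ on $\{(x,t):x\in tK\}$. So $X/(f_K(X)+Z)$ is uniform on $K$. This transformation cannot increase variation distance, and hence the Metropolis walk samples $K$ within the same bound.

## 5 Conclusions

The proof of Theorem 1 consists of two rejection steps, Lemma 3 and the estimate (7). Unlike [5], it has no excursion bounds, exceptional events, concave change of metric or batching.

The closest earlier work concerns the proximal sampler. The sampler and its contraction are due to Lee, Shen and Tian [15], and the *statement* of Lemma 3 is known. Chen, Chewi, Salim and Wibisono [6] prove the contraction by subdifferential calculus in Wasserstein space. Fan, Yuan and Chen [9] use a time-reversed diffusion and the preservation of log-concavity by the heat flow. Wainwright [22] proves a bound of the same kind through relative entropy and the Brascamp–Lieb inequality. Inequality (5) is also what one obtains from the familiar coupling of two Langevin diffusions by common noise. Our simplification is to obtain it from one Metropolis move and the expansion of a square. We know of no earlier appearance of this proof.

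Liang and Chen [16] implemented (3) by rejection for Lipschitz $f$, with $\sigma^2$ of order $1/n$, after approximately minimising $V_y$. Lemma 2 needs only function values. For convex bodies, the simplest recent treatment we know is the In-and-Out walk of Kook, Vempala and Zhang [13]. Its running time bound uses a functional inequality for the body, a heat-flow calculation, a warm start and an analysis of failed steps. None of these is needed here. The device of studying accepted moves separately, used in section 4, is that of the "speedy walk" in [11].

Our running time is not the best known, since annealing methods are faster [7, 12]. The gain is in the length of the proof and in how little it assumes.

## References

[1] D. Aldous. Some inequalities for reversible Markov chains. *Journal of the London Mathematical Society*, 25:564–576, 1982.

[2] J. M. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520.

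[3] D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. In *23rd ACM Symposium on Theory of Computing*, pages 156–163, 1991.

[4] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[5] R. Bubley, M. Dyer, and M. Jerrum. A new approach to polynomial-time generation of random points in convex bodies. Report ECS-LFCS-96-343, University of Edinburgh, 1996.

[6] Y. Chen, S. Chewi, A. Salim, and A. Wibisono. Improved analysis for a proximal algorithm for sampling. In *Conference on Learning Theory*, pages 2984–3014, 2022.

[7] B. Cousins and S. Vempala. Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume. arXiv:1409.6011.

[8] M. E. Dyer, A. M. Frieze, and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *Journal of the ACM*, 38:1–17, 1991.

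[9] J. Fan, B. Yuan, and Y. Chen. Improved dimension dependence of a proximal algorithm for sampling. arXiv:2302.10081.

[10] M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, pages 109–117. Birkhäuser, 2011.

[11] R. Kannan, L. Lovász, and M. Simonovits. Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. *Random Structures and Algorithms*, 11:1–50, 1997.

[12] Y. Kook and S. S. Vempala. Faster logconcave sampling from a cold start in high dimension. arXiv:2505.01937.

[13] Y. Kook, S. S. Vempala, and M. S. Zhang. In-and-Out: algorithmic diffusion for sampling convex bodies. *Random Structures and Algorithms*, 68:e70061, 2026.

[14] K. Kuwada. Duality on gradient estimates and Wasserstein controls. *Journal of Functional Analysis*, 258:3758–3774, 2010.

[15] Y. T. Lee, R. Shen, and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. In *Conference on Learning Theory*, 2021. Corrected version, arXiv:2010.03106.

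[16] J. Liang and Y. Chen. A proximal algorithm for sampling from non-smooth potentials. Preprint, 2021.

[17] L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures and Algorithms*, 4:359–412, 1993.

[18] Y. Peres and P. Sousi. Mixing times are hitting times of large sets. arXiv:1108.0133.

[19] G. O. Roberts and J. S. Rosenthal. One-shot coupling for certain stochastic recursive sequences. *Stochastic Processes and their Applications*, 99:195–208, 2002.

[20] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[21] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[22] M. J. Wainwright. Fast score-based sampling via log-concave reductions. arXiv:2512.24152.
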